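\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\lrn}{\mathrm{learn}}
\newcommand{\fix}{\mathrm{fix}}

\title{Minimax Scaling Laws for a Softmax Bigram Model\\ with Learned Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Language models learn their embeddings and are scored by cross-entropy, whereas solvable models of capacity scaling usually freeze the embeddings and use squared loss. We determine the minimax cross-entropy regret of a softmax model of width $N$ trained on $n$ samples, both with learned and with fixed embeddings. For arbitrary token frequencies and any context length, an explicit bias-variance formula gives the regret up to an additive constant and polylogarithmic factors in $N$ and $n$. For Zipf frequencies we obtain sharp laws. When contexts and next tokens have exponent $\alpha>1$, learning the embeddings doubles the width exponent, from $N^{-(\alpha-1)}$ to $N^{-2(\alpha-1)}$. When only the next-token law is summable, learned embeddings give a power law in the width and fixed embeddings give none. At the exponent $\alpha=1$ of natural language, a bigram model with vocabulary size $d$ and width $d^\beta$ has regret asymptotic to $\frac13(1-\beta)^3\log d$, once it has as many samples as parameters. The lower bounds hold for unrestricted real weights and for every network that ends in a softmax layer of width $N$.
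\end{abstract}

\section{Introduction}

The test cross-entropy of a language model falls predictably as the model and its training set grow \cite{kaplan,hoffmann}. A theory of this phenomenon should compute the exponents from the statistics of the text. Enoch and Dohmatob \cite{enoch} recently did so for a bigram model with Zipf frequencies, a frozen random embedding of width $N$, and squared loss. They left open what happens when the embedding is learned, when contexts are longer, and when next-token laws differ in shape from one context to another.

With a softmax output and a trained embedding, the problem is no longer one of linear projection. The logits range over all matrices of rank $N$, a nonconvex set on which the best cross-entropy has no spectral formula. How much loss does this rank constraint force? Does training the embedding change the scaling exponent, or only the constant? We answer both questions in the minimax sense: the frequencies are given, and the assignment of tokens to frequencies is arbitrary.

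\subsection{Contributions}

\textbf{-- A formula for arbitrary frequencies.}
Theorem~\ref{thm:general} assigns an explicit cost to each context--token pair and shows that the minimax regret is essentially the average cost. It needs no power law, and it covers long contexts and heterogeneous transitions.

\textbf{-- Sharp scaling laws.}
Theorem~\ref{thm:zipf} treats Zipf contexts with exponent $\alpha$ and Zipf next-token laws with exponent $\alpha'\ge\alpha$, jointly in width and sample size. It gives the exact leading constant for $\alpha'\le1$. For $\alpha'>1$ it gives the exact order, including all logarithms, in the additive form observed in \cite{hoffmann}.

\textbf{-- A separation between learned and fixed embeddings.}
The width exponent is $(\alpha-1)_+$ for the best fixed embedding and $(\alpha-1)_++(\alpha'-1)_+$ for a learned one. See Table~\ref{tab}.

\textbf{-- A capacity bound for real weights.}
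A softmax layer of width $N$ can single out any set of about $N/2$ tokens. Lemma~\ref{lem:shift} shows that, if it must also keep the tail of a Zipf law from being suppressed, it gains only $O(N)$ nats on the top tokens of a context, at any numerical precision. This determines the logarithmic factor when $\alpha\le1<\alpha'$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
& Squared loss \cite{enoch} & \multicolumn{2}{c}{Cross-entropy (this paper)}\\
Regime & Random embedding & Best fixed embedding & Learned embedding\\
\midrule
$1<\alpha\le\alpha'$ & $\Theta(N^{-(\alpha-1)})$ & $\Theta(N^{-(\alpha-1)})$ & $\Theta(N^{-(\alpha+\alpha'-2)})$\\[2pt]
$\alpha\le1<\alpha'$ & $\Theta(1)$ & $\Theta(\log d)$ & $\Theta(N^{-(\alpha'-1)}\log^{\alpha'}d)$\\[2pt]
$\alpha=\alpha'=1$ & $1-\beta$ & $\big(\frac{(1-\beta)^2}2-\frac{(1-\beta)^3}6\big)\log d$ & $\frac{(1-\beta)^3}3\log d$\\
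\bottomrule
\end{tabular}
\caption{Regret of a bigram model with $N\asymp d^\beta$ and unlimited data. The squared-loss regret is relative to its value at zero weights. The cross-entropy regret is minimax and in nats.}
\label{tab}
\end{table}

\subsection{Related work}

\textbf{Zipfian bigram models.}
Kunstner and Bach \cite{kunstner} introduced the assumption that every next-token law is a permuted Zipf law, and studied optimization under squared loss. Benhaim, Bach and Kunstner \cite{benhaim} treat cross-entropy. Both papers use a full $d\times d$ weight matrix, for which the permutations play no role. The width constraint was added in \cite{enoch}. The sample exponent $1-1/\alpha$ is known from memorization models \cite{hutter} and from distribution estimation \cite{falahatgar}. Our contribution is the width term and its combination with the sample term.

\textbf{The softmax bottleneck.}
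Yang et al.\ \cite{yang} observed that a narrow softmax layer cannot represent a log-probability matrix of high rank; see also \cite{ganea,godey}. Basri and Jacobs \cite{basri} show that it can nevertheless reproduce the probabilities of the most likely tokens, even with random output vectors. Dimension $O(k)$ suffices to single out any $k$ tokens \cite{afr}, and the dimension needed to do so with a margin is studied in \cite{bangachev}. We need the cross-entropy of the whole distribution, which is governed by the tokens that are not stored.

\textbf{Associative memories.}
Cabannes, Dohmatob and Bietti \cite{cabannes} obtain the width exponent $\alpha-1$ for deterministic associations stored with random embeddings. Sharp storage thresholds for such memories are proved in \cite{barnfield,giorlandino}. In those models each context has a single correct output.

\textbf{Feature learning and superposition.}
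Liu, Liu and Gore \cite{liu} observe a width exponent near $2(\alpha-1)$ in a ReLU autoencoder with skewed feature frequencies, and explain it heuristically. Bordelon, Atanasov and Pehlevan \cite{bordelon} find that feature learning can nearly double the training-time exponent in a regression model. We prove a doubling in next-token prediction. Our result does not settle the question for their models.

\textbf{Techniques.}
Our upper bounds combine context classes \cite{brown}, a sparse correction to a low-rank model \cite{hutchinson}, and random projection. Counting sign patterns of low-rank matrices goes back to \cite{afr,srebro}. Lemma~\ref{lem:shift} uses the volume argument from the analysis of universal portfolios \cite{cover,blum}, together with a shift of the token ranks.

\section{Theoretical Setup}

There are $m\ge2$ contexts and $d\ge2$ tokens. A bigram model has $m=d$, and contexts of length $\kappa$ give $m=d^\kappa$. Context $i$ has probability $p_i>0$. Its next-token probabilities, in decreasing order, are $q_{i1}\ge\dots\ge q_{id}>0$. We call $(p,q)$ the \emph{profile} and put $P_{ik}:=p_iq_{ik}$.

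A \emph{labeling} is a tuple $\sigma=(\sigma_1,\dots,\sigma_m)$ of permutations of $[d]$, where $\sigma_i(k)$ is the token of rank $k$ after context $i$. The probability $\pi_{ij}$ of token $j$ after context $i$ is therefore given by $\pi_{i\sigma_i(k)}=q_{ik}$.

Theorem~\ref{thm:general} holds for every profile. The explicit laws use the following one.

\begin{assumption}[Zipf profile]\label{ass}
For fixed $0\le\alpha\le\alpha'$ and a fixed integer $\kappa\ge1$,
\[
m=d^\kappa,\qquad p_i\propto i^{-\alpha},\qquad q_{ik}=q_k\propto k^{-\alpha'}.
\]
\end{assumption}

The condition $\alpha\le\alpha'$ says that next-token laws are at least as peaked as the context law. The case $\kappa=1$, $\alpha=\alpha'$ is the assumption of \cite{kunstner}. For $\kappa=1$ and $\alpha>0$, these profiles also satisfy the assumption of \cite{enoch}.

\subsection{A Capacity-Constrained Softmax Model}

A model of width $N$ consists of an embedding $\Omega\in\R^{m\times N}$ and a head $\Theta\in\R^{N\times d}$. Its logits, predictions and regret are
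\[
W=\Omega\Theta,\qquad Q_{ij}=\frac{e^{W_{ij}}}{\sum_{j'}e^{W_{ij'}}},\qquad R_\sigma(W)=\sum_ip_i\KL(\pi_i\|Q_i).
\]
The regret is the test cross-entropy minus the conditional entropy of the source. Any deep network that ends in a linear layer and a softmax has this form, with the last hidden states as the rows of $\Omega$. An output bias adds one to $N$.

\subsection{Learned and Fixed Embeddings}

A learner knows the profile, receives $n$ independent context--token pairs, and returns a model of width $N$. It may be randomized. Define
\[
r^{\lrn}_{n,d}(N):=\inf_{\text{learners}}\ \max_\sigma\ \E\,R_\sigma(\widehat W).
\]
Define $r^{\fix}_{n,d}(N)$ in the same way over learners that choose $\Omega$ before seeing the data. This class contains random features of any distribution, as well as embeddings designed for the profile. When $n=\infty$, the data are replaced by $\sigma$ itself. Clearly $r^{\fix}_{n,d}\ge r^{\lrn}_{n,d}$, and each is at least its value at $n=\infty$.

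Logarithms are natural. We write $z_+=\max(z,0)$, $z_-=\max(-z,0)$ and $\log_+z=(\log z)_+$.

\section{Main Results}

\subsection{Bias-Variance Decomposition}

For an effective width $x>0$ and an effective sample size $y\in(0,\infty]$, let
\begin{align*}
V(y)&:=\sum_{i,k:\ yP_{ik}<1}P_{ik}\log_+(dq_{ik}),\\
B^{\fix}(x,y)&:=\sum_{i,k:\ yP_{ik}\ge1}P_{ik}\log_+\min\Big\{dq_{ik},\frac1{xp_i}\Big\},\\
B^{\lrn}(x,y)&:=\sum_{i,k:\ yP_{ik}\ge1,\ xq_{ik}<1}P_{ik}\log_+\min\Big\{dq_{ik},\frac1{xp_i}\Big\}.
\end{align*}
For $\bullet\in\{\lrn,\fix\}$, put $\rho^\bullet(x,y):=B^\bullet(x,y)+V(y)$.

\begin{theorem}\label{thm:general}
There are absolute constants $c,C>0$ such that the following holds for every profile, every $N\ge1$ and every $1\le n\le\infty$. With $\Lambda:=\log(md)$ and $\bullet\in\{\lrn,\fix\}$,
\[
\boxed{\ \rho^\bullet\big(N\Lambda^3,\ n\Lambda\big)-C\ \le\ r^\bullet_{n,d}(N)\ \le\ \rho^\bullet\Big(\frac{cN}{\Lambda^3},\ \frac n{8\Lambda}\Big)+C.\ }
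\]
\end{theorem}

The variance $V$ comes from pairs that are too rare to be observed. Each costs $\log(dq_{ik})$, the price of a uniform guess. The bias comes from pairs that are observed but cannot be stored. Each costs the smaller of that price and $\log(1/(xp_i))$, the price of merging the contexts into $x$ classes.

The two models differ only in the condition $xq_{ik}<1$. A learned embedding stores the likely successors of every context, however rare the context is. A pair then contributes to the bias only if its context is rare \emph{and} its token is unlikely in that context.

\subsection{Sketch of Proof of Theorem~\ref{thm:general}}

For the upper bound, merge the contexts into about $x$ classes of similar mass and predict the average law of each class. This needs only a fixed embedding. With a learned embedding, also correct the logits of the $O(x)$ likely tokens of each context. The correction has sparse rows, so a random projection reduces its rank to $O(x\Lambda^3)$.

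For the lower bound, place the token of rank $k$ in context $i$ at random among the first $J\approx\min\{d,1/(xP_{ik})\}$ tokens. The contexts then compete for the same columns of $\Theta$, and these columns have too few parameters to record the placement. A count of sign patterns shows that no model does much better than guessing uniformly among the $J$ tokens, which costs $\log(Jq_{ik})$. Full proofs are in the appendix.

\subsection{Explicit Scaling Laws}

From here on $d\to\infty$ and $N\asymp d^\beta$ for a fixed $\beta\in(0,1)$. Implicit constants may depend on $\alpha,\alpha',\kappa$ and on this scaling of $N$.

\begin{theorem}\label{thm:zipf}
Under Assumption~\ref{ass}, the following hold.
\begin{itemize}
\item[(i)] \textbf{(Sub-critical exponent).} If $\alpha'<1$, then uniformly in $n$, both regrets converge to $\log(1-\alpha')+\alpha'/(1-\alpha')$. This is the limiting regret of the uniform prediction.

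\item[(ii)] \textbf{(Critical exponent).} Let $\alpha'=1$ and $\log_dn\to\tau\in(0,\infty]$. Let $s$ be uniform on $[0,1]$. Let $t$ be independent of $s$ and uniform on $[0,\kappa]$ if $\alpha=1$, and let $t=\kappa$ if $\alpha<1$. Then
\[
\boxed{\ \frac{r^{\lrn}_{n,d}(N)}{\log d}\to\E\big[\min\{1-s,(t-\beta)_+\}\,\mathbf 1_{s>\beta}\,\mathbf 1_{s+t\le\tau}\big]+\E\big[(1-s)\mathbf 1_{s+t>\tau}\big].\ }
\]
The limit for $r^{\fix}_{n,d}(N)$ is the same without the factor $\mathbf 1_{s>\beta}$.

\item[(iii)] \textbf{(Super-critical exponent).} If $\alpha'>1$, then uniformly in $1\le n\le\infty$,
\[
\boxed{\ r^\bullet_{n,d}(N)\asymp B^\bullet_N+V_n,\ }
\]
where $V_n:=\log d\,\sum_ip_i\min\{1,(np_i)^{-(1-1/\alpha')}\}$ and
\[
B^{\lrn}_N:=\begin{cases}N^{-(\alpha+\alpha'-2)},&\alpha>1,\\ N^{-(\alpha'-1)}\log^{\alpha'}d,&\alpha\le1,\end{cases}
\qquad
B^{\fix}_N:=\begin{cases}N^{-(\alpha-1)},&\alpha>1,\\ \log d,&\alpha\le1.\end{cases}
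\]
\end{itemize}
\end{theorem}

For $\alpha=\alpha'>1$ and $n\asymp d^\tau$ with $\tau>0$, part (iii) reads
\[
r^{\lrn}_{n,d}(N)\asymp\frac1{N^{2(\alpha-1)}}+\frac{\log^2d}{n^{1-1/\alpha}},
\qquad
r^{\fix}_{n,d}(N)\asymp\frac1{N^{\alpha-1}}+\frac{\log^2d}{n^{1-1/\alpha}}.
\]
Thus the exponent found in \cite{cabannes,enoch} is the best that a fixed embedding can guarantee under cross-entropy. Training the embedding of a bigram model multiplies its parameter count by two and squares its bias. The labelings that force these two biases are mild: they move each token by at most a factor of three in rank.

For $\alpha<1<\alpha'$, a regime in which most of the mass lies on rare contexts, we get for $n\ge m$
\[
r^{\lrn}_{n,d}(N)\asymp\Big[\Big(\frac{\log d}N\Big)^{\alpha'-1}+\Big(\frac mn\Big)^{1-1/\alpha'}\Big]\log d .
\]
The width exponent is now set by the next-token law alone, and does not depend on the context length. The bias has the order obtained by storing $N/\log d$ successors per context.

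\subsection{The Canonical Scaling at the Natural-Language Exponent}

Take $\kappa=\alpha=\alpha'=1$. On the region $s+t>1+\beta$ we have $s>\beta$ and $1-s<t-\beta$, so a pair costs $1-s$ whether or not it is observed. Hence for every $\tau\ge1+\beta$, integration in part (ii) gives
\[
r^{\lrn}_{n,d}(N)\sim\frac{(1-\beta)^3}3\log d,\qquad
r^{\fix}_{n,d}(N)\sim\Big(\frac{(1-\beta)^2}2-\frac{(1-\beta)^3}6\Big)\log d .
\]
For $\tau<1+\beta$ both limits are strictly larger, since $1-s>(t-\beta)_+$ almost everywhere on $\tau<s+t<1+\beta$. So data stop helping at $n=(Nd)^{1+o(1)}$, which is the number of parameters.

The next result shows that the advantage of learning depends on the labeling. When different contexts favor unrelated tokens, random features are already optimal to first order.

\begin{proposition}\label{prop:uniform}
Let $\kappa=\alpha=\alpha'=1$, and let the $\sigma_i$ be independent uniform permutations. Then
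\[
\E\inf_{\Omega,\Theta}R_\sigma(\Omega\Theta)\sim\tfrac16(1-\beta)^3\log d .
\]
The same holds for $\E\inf_\Theta R_\sigma(\Omega\Theta)$ when $\Omega$ has i.i.d.\ centered Gaussian entries.
\end{proposition}

In passing from a uniform labeling to the worst one, a learned embedding loses a factor of two. A fixed embedding loses a factor of order $1/(1-\beta)$.

\section{Concluding Remarks}

The width of a softmax model can be spent on separating frequent contexts and on storing likely successors. In the worst case a fixed embedding can do only the first, and a learned embedding can do both. The two tail masses multiply, so their exponents add.

Our laws are minimax. The upper bounds hold for every labeling, but a particular corpus may have additional structure and a smaller regret. We report no experiments. Our learners are explicit and run in expected time polynomial in $m$, $d$ and $n$, but they are not gradient descent.

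\paragraph{Future Directions.}
It remains to find the leading constants in part (iii), to treat widths proportional to $d$, and to decide whether gradient training attains these rates.

\appendix
\section{Proof of Main Results}

\subsection{Preliminaries}

Besides the inequalities of Chernoff and Azuma--Hoeffding, we use four standard facts.
\begin{itemize}
\item[(F1)] Any $M$ real polynomials of degree at most two in $v$ variables take at most $(16e\max\{M,v\}/v)^v$ sign patterns in $\{-,0,+\}^M$ \cite{warren,alon}.
\item[(F2)] If $\Gamma$ has $N'$ columns and i.i.d.\ $\mathcal N(0,1/N')$ entries, then for every vector $z$ and index $j$,
\[
\Pr\big(|(\Gamma\Gamma^\top z)_j-z_j|>1\big)\le2e^{-cN'/(1+\|z\|^2)}.
\]
This is Bernstein's inequality for products of Gaussians.
\item[(F3)] If $K\le N'/16$, a standard Gaussian $K\times N'$ matrix has smallest singular value at least $\sqrt{N'}/2$, except with probability at most $e^{-N'/32}$ \cite{ds}.
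\item[(F4)] If $(X_k)$ is a uniform permutation of a list of reals and the functions $g_k\ge0$ are nondecreasing, then $\E\prod_kg_k(X_k)\le\prod_k\E g_k(X_k)$ \cite{jp}.
\end{itemize}
By Jensen's inequality, any finite family of random variables satisfies, for $w>0$,
\begin{equation}\label{eq:max}
\E\max_GX_G\le w\log\sum_G\E e^{X_G/w}.
\end{equation}

Put $D(a\|b):=a\log(a/b)-a+b$. This function is convex in $b$, and $\KL(\pi_i\|Q_i)=\sum_jD(\pi_{ij}\|Q_{ij})$. If $Q_i$ is proportional to a positive vector $A_i$, then
\begin{equation}\label{eq:unnorm}
\KL(\pi_i\|Q_i)=\sum_j\pi_{ij}\log\frac{\pi_{ij}}{A_{ij}}+\log\sum_jA_{ij}\le\sum_jD(\pi_{ij}\|A_{ij}).
\end{equation}
We also have
\begin{equation}\label{eq:hell}
D(a\|b)\ge(\sqrt a-\sqrt b)^2,\qquad D(a\|b)\asymp(\sqrt a-\sqrt b)^2\big(1+\log_+(a/b)\big).
\end{equation}
The first relation follows from $\log\sqrt{b/a}\le\sqrt{b/a}-1$. In the second, the ratio of the two sides is a positive continuous function of $a/b$ with limits $1,2,1$ at $0,1,\infty$.

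Let $\hat\pi_{ij}$ be the number of occurrences of $(i,j)$ in the sample divided by $np_i$, so that $\E\hat\pi=\pi$. For $n=\infty$ let $\hat\pi=\pi$. For a set $g$ of contexts, let $p_g:=\sum_{i\in g}p_i$.

The following lemma replaces all models by finitely many, with no bound on the weights.

\begin{lemma}\label{lem:net}
Let $I\subseteq[m]$, $J\le d$ and $\delta\in(0,1]$. Consider either all models of width $N$, and put $v=N(|I|+J)$, or all models with a given $\Omega$, and put $v=NJ$. There is a family $\mathcal G$ of row-stochastic $I\times[J]$ matrices with $\log|\mathcal G|\le Cv\log(md/\delta)$ such that each model has a $G\in\mathcal G$ with
\[
JQ_{ij}\le e^{2\delta}(\delta+JG_{ij})\qquad(i\in I,\ j\le J).
\]
\end{lemma}

\begin{proof}
Let $T$ be the least multiple of $\delta$ with $T\ge\log(J/\delta)$. Classify models by the signs of $W_{ij'}-W_{ij}-t$, for $i\in I$, $j,j'\le J$ and $t\in\delta\mathbb Z\cap[-T,T]$. These are at most $(md/\delta)^C$ polynomials of degree at most two in $v$ variables, so (F1) bounds the number of classes as required. From each class choose one model $W'$, and let $G$ be its softmax restricted to $[J]$.

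Let $W$ be in the same class as $W'$. If $W_{ij'}-W_{ij}\ge T$ for some $j'\le J$, then $JQ_{ij}\le\delta$. Otherwise $e^{W'_{ij'}-W'_{ij}}\le e^\delta e^{W_{ij'}-W_{ij}}+\delta/J$ for every $j'\le J$. Summing over $j'$ gives $1/G_{ij}\le e^\delta/Q_{ij}+\delta\le e^{2\delta}/Q_{ij}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\paragraph{Step 1: The Learner.}
Let $x=cN/\Lambda^3$ and $y=n/(8\Lambda)$. Give each context with $p_i\ge1/x$ its own class. Pack the others greedily, closing a class when its mass reaches $1/x$. There are at most $\lfloor x\rfloor+1$ classes, and the class $g(i)$ of context $i$ satisfies
\[
p_{g(i)}/p_i\le\max\{1,2/(xp_i)\}.
\]
In the learned case, if $x\ge1$ and $\sum_j\hat\pi_{ij}\le2$, let $S_i=\{j:\hat\pi_{ij}\ge1/(2x)\}$. In all other cases let $S_i=\emptyset$. Put
\[
\bar\pi_{gj}=\frac1d+\sum_{i\in g}\frac{p_i}{p_g}\hat\pi_{ij},\qquad A_{ij}=\bar\pi_{g(i)j}+\hat\pi_{ij}\mathbf 1_{j\in S_i}.
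\]
Then $\log A_{ij}=\log\bar\pi_{g(i)j}+Y_{ij}$. The first term is realized by the class indicators, which form an embedding that does not depend on the data. In the fixed case, and when $x<1$, we have $Y=0$ and the width is at most $N$.

Otherwise each row of $Y$ has at most $4x$ nonzero entries, all in $[0,\log(1+2d)]$, so its squared norm is $O(x\Lambda^2)$. By (F2) with $N'=\lceil Cx\Lambda^3\rceil$ and a union bound, $Y\Gamma\Gamma^\top$ is within $1$ of $Y$ in every entry with probability at least $1/2$. Redraw $\Gamma$ until this holds. The total width is at most $x+1+N'\le N$ if $c$ is small. In every case we obtain logits within $1$ of $\log A$.

\paragraph{Step 2: Its Regret.}
We have $\E\sum_jA_{ij}\le3$. Hence the identity in \eqref{eq:unnorm} gives
\[
\E\KL(\pi_i\|Q_i)\le2+\log3+\sum_j\pi_{ij}\,\E\log(\pi_{ij}/A_{ij}).
\]
The bound $\pi_{ij}/A_{ij}\le d\pi_{ij}$ always holds, and it accounts for $V(y)$.

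Suppose that $yp_i\pi_{ij}\ge1$. By Chernoff's bound, $\hat\pi_{ij}\ge\pi_{ij}/2$ and $\sum_{j'}\hat\pi_{ij'}\le2$, except with probability at most $2e^{-\Lambda}\le2/d$. On this event
\[
\pi_{ij}/A_{ij}\le2p_{g(i)}/p_i\le4\max\{1,1/(xp_i)\}.
\]
In the learned case, if also $x\pi_{ij}\ge1$, then $j\in S_i$ and $\pi_{ij}/A_{ij}\le2$. The exceptional event adds at most $(2/d)\log d$. Summing over pairs gives $\E R_\sigma\le\rho^\bullet(x,y)+C$.

\paragraph{Step 3: A Hard Random Labeling.}
Now let $x=N\Lambda^3$ and $y=n\Lambda$. Call a pair $(i,k)$ \emph{rare} if $yP_{ik}<1$ and $dq_{ik}\ge2$. Call it \emph{crowded} if it occurs in the sum $B^\bullet(x,y)$, if $p_i\ge1/(md)$, and if $\min\{dq_{ik},1/(xp_i)\}\ge4$. The remaining pairs contribute at most $\log4+(\log d)/d$ to $\rho^\bullet(x,y)$.

For a rare pair let $J_{ik}=d$. For a crowded pair let $J_{ik}$ be the largest power of two not exceeding $\min\{d,1/(xP_{ik})\}$. In both cases $J_{ik}\ge2/q_{ik}\ge2k$.

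Draw the $\sigma_i$ independently as follows. Go through the crowded ranks in increasing order, and choose $\sigma_i(k)$ uniformly among the unused tokens of $[J_{ik}]$. There are at least $J_{ik}/2$ choices. Then match the remaining ranks to the remaining tokens uniformly at random.

Write $Q_{(ik)}=Q_{i\sigma_i(k)}$. For rare and crowded pairs use $\log(q/Q)\ge\log(Jq)-\log(1+JQ)$. For the other pairs use $q\log(q/Q)\ge-Q$. Every model then satisfies
\[
R_\sigma\ge\rho^\bullet(x,y)-C-\sum_{\text{rare or crowded}}P_{ik}\log\big(1+J_{ik}Q_{(ik)}\big).
\]
It remains to show that the last sum has expectation $O(1)$.

\paragraph{Step 4: Rare Pairs.}
Generate the sample by drawing pairs $(i,k)$ from $P$, independently of $\sigma$, and showing the learner $(i,\sigma_i(k))$. Condition on these draws, on the learner's randomness, and on the values of $\sigma$ at all drawn or crowded pairs. This determines $Q$.

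Fix a rare pair $(i,k)$. It is drawn with probability at most $nP_{ik}<1/\Lambda$. The expected number of draws in context $i$ is $np_i<1/(\Lambda q_{ik})\le d/(2\Lambda)$, so there are more than $d/4$ with probability at most $2/\Lambda$. All crowded ranks of context $i$ are smaller than $k\le d/2$. Outside the two exceptional events, $\sigma_i(k)$ is therefore conditionally uniform on at least $d/4$ tokens. By Jensen's inequality,
\[
\E\log(1+dQ_{(ik)})\le\log5+(3/\Lambda)\log(1+d)\le C .
\]

\paragraph{Step 5: Crowded Pairs.}
In the fixed case, condition on $\Omega$, which is independent of $\sigma$. Divide the crowded pairs into $O(\Lambda^2)$ blocks according to the value $J=J_{ik}$ and the integer $a$ with $2^{-a-1}<p_i\le2^{-a}$. A block $\mathcal B$ involves a set $I$ of at most $2^{a+1}$ contexts.

Its weights satisfy $P_{ik}\le w$, where $w=1/(xJ)$ in the fixed case and $w=\min\{1/J,2^{-a}\}/x$ in the learned case. The latter bound uses $xq_{ik}<1$. In both cases the parameter $v$ of Lemma~\ref{lem:net} satisfies $wv\le3N/x$. The lemma with $\delta=1$ gives a family with $w\log|\mathcal G|\le C/\Lambda^2$ and $1+JQ_{ij}\le9(1+JG_{ij})$.

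Fix $G\in\mathcal G$. Given all earlier placements, $1+JG_{i\sigma_i(k)}$ has mean at most $3$. Since $P_{ik}/w\le1$, concavity gives
\[
\E\prod_{\mathcal B}\big(1+JG_{i\sigma_i(k)}\big)^{P_{ik}/w}\le3^{\sum_{\mathcal B}P_{ik}/w}.
\]
By \eqref{eq:max}, the block contributes at most $C/\Lambda^2+\log27\sum_{\mathcal B}P_{ik}$ in expectation. The sum over blocks is $O(1)$. The maximum over labelings is at least the average, so the lower bound follows. \qed

\subsection{Proof of Theorem~\ref{thm:zipf}(i)--(ii) and Proposition~\ref{prop:uniform}}

For independent uniform $\sigma_i$, any $w>0$ and any $\delta\in(0,1]$, we have
\begin{equation}\label{eq:uniform}
\E\sup_{\Omega,\Theta}\sum_{P_{ik}\le w}P_{ik}\log\big(dQ_{(ik)}\big)\le3\delta+CwN(m+d)\log(md/\delta).
\end{equation}
Indeed, apply Lemma~\ref{lem:net} with $I=[m]$ and $J=d$. By (F4) and concavity,
\[
\E\prod_{P_{ik}\le w}\big(\delta+dG_{i\sigma_i(k)}\big)^{P_{ik}/w}\le(1+\delta)^{1/w}
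\]
for each $G$. Then \eqref{eq:max} gives \eqref{eq:uniform}.

\paragraph{Part (i).}
Write $R_\sigma=\sum_kq_k\log(dq_k)-\sum_{i,k}P_{ik}\log(dQ_{(ik)})$. The first term is the regret of $W=0$. It converges to
\[
\int_0^1(1-\alpha')z^{-\alpha'}\log\big((1-\alpha')z^{-\alpha'}\big)\,dz=\log(1-\alpha')+\frac{\alpha'}{1-\alpha'}.
\]
For the lower bound let $\eta=(1-\beta)/2$ and $w=d^\eta/(md)$. If $P_{ik}>w$, then $mp_i>d^{\eta/2}$ or $dq_k>d^{\eta/2}$. Since $\alpha,\alpha'<1$, such pairs have total mass $O(d^{-c})$, so they contribute at most $o(1)$ to the second term. By \eqref{eq:uniform}, the others contribute at most $3\delta+o(1)$ in expectation. Let $\delta\to0$.

\paragraph{Part (ii).}
Draw $(i,k)$ from $P$. Then $(-\log_dq_k,-\log_dp_i)$ converges in law to $(s,t)$. On both sides of Theorem~\ref{thm:general}, $\log_dx\to\beta$ and $\log_dy\to\tau$. The cost of a pair divided by $\log d$ lies in $[0,1]$. As a function of these four exponents, it is continuous away from $s=\beta$ and $s+t=\tau$, which are null events. Hence $\rho^\bullet(x,y)/\log d$ converges to the stated limit on both sides.

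\paragraph{Proposition~\ref{prop:uniform}.}
For $1<\theta<2$, the same convergence in law gives
\[
\sum_{P_{ik}\le d^{-\theta}}P_{ik}\log(dq_k)\sim\E[(1-s)\mathbf 1_{s+t>\theta}]\log d=\tfrac16(2-\theta)^3\log d .
\]
Fix a small $\eta>0$. For the lower bound take $\theta=1+\beta+\eta$, and apply \eqref{eq:uniform} with $w=d^{-\theta}$ and $\delta=1$. Its right side is $O(1)$, and the pairs with $P_{ik}>w$ contribute at least $-1$ to the regret.

For the upper bound take $\theta=1+\beta-\eta$ and $S=\{(i,j):p_i\pi_{ij}>d^{-\theta}\}$, so that $|S|\le d^\theta$. The number of elements of $S$ in a column is a sum of independent indicators with mean at most $d^{\beta-\eta}$. With probability $1-o(1)$, all these numbers are at most $2d^{\beta-\eta}$. Put $Y_{ij}=\log(1+d\pi_{ij})\mathbf 1_{(i,j)\in S}$, scale $\Omega$ to have variance $1/N$, and take $\Theta=\Omega^\top Y$. By (F2), with probability $1-o(1)$, the matrix $\Omega\Theta$ is within $1$ of $Y$ in every entry. The identity in \eqref{eq:unnorm}, with $A=e^Y/d$ entrywise, then bounds the regret by the displayed sum plus $O(1)$. On the remaining event take $\Theta=0$, at a cost of at most $\log d$. Let $\eta\to0$. \qed

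\subsection{Proof of Theorem~\ref{thm:zipf}(iii): Upper Bounds}

Here $q_k\asymp k^{-\alpha'}$ and $\sum_{k>K}q_k\lesssim K^{1-\alpha'}$. Given $\pi$, we construct a random positive matrix $A$ whose normalized rows are the predictions of a model of width $N$, and for which
\begin{equation}\label{eq:goal}
\E\sum_{i,j}p_iD(\pi_{ij}\|A_{ij})\lesssim B_N^\bullet,\qquad\max_{i,j}\E\log_+(1/A_{ij})\lesssim\log d .
\end{equation}
By \eqref{eq:unnorm}, this settles $n=\infty$. Step 3 treats finite $n$.

\paragraph{Step 1: Context Classes.}
We form at most $N/2$ classes, with numbers $\ell_i=O(\log d)$ that are constant on classes and satisfy $p_{g(i)}/p_i\le e^{\ell_i}$.

If $\alpha\le1$, use one class and $\ell_i=\log(1/p_m)$. If $\alpha>1$, let $N_1=\lfloor N/4\rfloor$. Give each of the first $N_1$ contexts its own class, with $\ell_i=0$. For $a\ge1$, divide the contexts in $(2^{a-1}N_1,2^aN_1]$ into at most $2^{-a-1}N_1+1$ classes of size at most $4^a$, and put $\ell_i=\log(2^\alpha4^a)$. There are at most $\frac32N_1+O(\log d)\le N/2$ classes. Level $a$ has mass $O((2^aN)^{1-\alpha})$. Hence for fixed $\theta>0$,
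\begin{equation}\label{eq:ell}
\sum_ip_i\ell_i^\theta\lesssim\begin{cases}N^{1-\alpha},&\alpha>1,\\ \log^\theta d,&\alpha\le1.\end{cases}
\end{equation}

For a fixed embedding take $A_{ij}=\sum_{i'\in g(i)}(p_{i'}/p_{g(i)})\pi_{i'j}$. Then $A_{ij}\ge q_d$ and $\KL(\pi_i\|A_i)\le\ell_i$, so \eqref{eq:goal} follows from \eqref{eq:ell}.

\paragraph{Step 2: Interpolating the Likely Tokens.}
For a learned embedding, use $N'=\lfloor N/2\rfloor$ further coordinates. In them, token $j$ has an independent standard Gaussian vector $\gamma_j\in\R^{N'}$, and context $i$ has a vector $u_i$ to be chosen. If $\ell_i=0$, take $A_i=\pi_i$ and $u_i=0$.

Consider any other class $g$, with value $\ell\ge1$. Let $K=\lfloor c_0N/\ell\rfloor$ for a small constant $c_0$, and put
\[
\bar\pi_{gj}=\sum_{i\in g}\frac{p_i}{p_g}\min\{\pi_{ij},q_K\},\qquad A_{ij}=\bar\pi_{gj}\exp(\langle u_i,\gamma_j\rangle-\ell)\quad(i\in g).
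\]
The matrix $\log A$ has rank at most $N$. Moreover
\[
e^{-\ell}\min\{\pi_{ij},q_K\}\le\bar\pi_{gj}\le q_K,\qquad\sum_j\bar\pi_{gj}\lesssim K^{1-\alpha'}.
\]
Let $S_i=\sigma_i([K])$. To have $A_{ij}=\pi_{ij}$ at $j=\sigma_i(k)\in S_i$, we need
\[
\langle u_i,\gamma_j\rangle=z_k:=\ell+\log(q_k/\bar\pi_{gj})\in[0,\ 2\ell+\alpha'\log(K/k)].
\]
Since $\sum_{k\le K}\log^2(K/k)\le2K$, we have $\|z\|^2\lesssim K\ell^2$. On the event (F3) for the vectors $(\gamma_j)_{j\in S_i}$, let $u_i$ be the solution of least norm. Then $\|u_i\|^2\le4\|z\|^2/N'\le2\ell$ if $c_0$ is small.

Condition on $(\gamma_j)_{j\in S_i}$ in this event. For $j\notin S_i$, the variable $\langle u_i,\gamma_j\rangle$ is a centered Gaussian with variance at most $2\ell$. Thus $\E A_{ij}\le\bar\pi_{gj}$ and $\E\log(\pi_{ij}/A_{ij})\le2\ell$. It follows that
\[
\E\sum_jD(\pi_{ij}\|A_{ij})\le2\ell\sum_{k>K}q_k+\sum_j\bar\pi_{gj}\lesssim\ell K^{1-\alpha'}\asymp\ell^{\alpha'}N^{1-\alpha'}.
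\]
If the event fails, take $u_i=0$. The row then costs $O(\log d)$, and this has probability at most $e^{-N'/32}$. Summing with \eqref{eq:ell} gives the first bound in \eqref{eq:goal}. The second holds because $\bar\pi_{gj}\ge q_d$, $\ell=O(\log d)$, the interpolated entries are at least $q_d$, and $\E|\langle u_i,\gamma_j\rangle|\le\sqrt{2\ell}$ for $j\notin S_i$.

\paragraph{Step 3: Finite Samples.}
For $a\in(0,1]$ and $b,z>0$,
\begin{equation}\label{eq:triangle}
D(a\|z)\lesssim D(b\|z)+\big(1+\log_+(1/z)\big)(\sqrt a-\sqrt b)^2 .
\end{equation}
If $a\le\max\{4b,z\}$, then $\log_+(a/z)\le\log4+\log_+(b/z)$. In this case \eqref{eq:triangle} follows from \eqref{eq:hell} and $(\sqrt a-\sqrt z)^2\le2(\sqrt a-\sqrt b)^2+2(\sqrt b-\sqrt z)^2$. Otherwise $D(a\|z)\le a\log(1/z)$ and $a\le4(\sqrt a-\sqrt b)^2$.

Let $\tilde\pi_i$ be the rearrangement of $q$ that minimizes $\|\sqrt{\tilde\pi_i}-\sqrt{\hat\pi_i}\|$. It is found by sorting the counts. By the triangle inequality, $\|\sqrt{\tilde\pi_i}-\sqrt{\pi_i}\|\le2\|\sqrt{\hat\pi_i}-\sqrt{\pi_i}\|$. Also
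\[
\E\big(\sqrt{\hat\pi_{ij}}-\sqrt{\pi_{ij}}\big)^2\le\min\{2\pi_{ij},\operatorname{Var}(\hat\pi_{ij})/\pi_{ij}\}\le2\min\{\pi_{ij},1/(np_i)\}.
\]
Summing over $j$ gives
\[
\E\|\sqrt{\tilde\pi_i}-\sqrt{\pi_i}\|^2\lesssim\varphi_i:=\min\{1,(np_i)^{-(1-1/\alpha')}\}.
\]
Construct $A$ from $\tilde\pi$, with Gaussians independent of the sample. Apply \eqref{eq:triangle} to $(\pi_{ij},\tilde\pi_{ij},A_{ij})$, and use \eqref{eq:goal} conditionally on the sample. By \eqref{eq:unnorm}, the expected regret is $O(B^\bullet_N+V_n)$. \qed

\subsection{Proof of Theorem~\ref{thm:zipf}(iii): Lower Bounds}

It suffices to bound the regret below by a constant multiple of each term separately. Put $\varepsilon=(1-\beta)/4$.

\paragraph{Step 1: The Bias for $\alpha>1$.}
Let $K=C_0N$ for a large integer $C_0$, and start from the identity labeling.

For learned embeddings, for each $i\le K$ and $k\in(K,2K]$, exchange the tokens $k$ and $k+2K$ in context $i$ according to an independent fair coin. The $K^2$ differences $W_{ik}-W_{i,k+2K}$ are quadratic in $2KN$ variables, namely $K$ rows of $\Omega$ and $K$ differences of columns of $\Theta$. By (F1) they take at most $(8eC_0)^{2K^2/C_0}\le e^{K^2/16}$ sign patterns. A given pattern orders more than three quarters of the pairs correctly with probability at most $e^{-K^2/8}$. So with probability $1-o(1)$, every model misorders or ties at least $K^2/4$ pairs.

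Since $q_k\ge2^{\alpha'}q_{k+2K}$, each such pair costs, by \eqref{eq:hell}, at least
\[
\tfrac12p_i\big(\sqrt{q_k}-\sqrt{q_{k+2K}}\big)^2\gtrsim K^{-\alpha-\alpha'}.
\]
The regret is therefore $\gtrsim N^{2-\alpha-\alpha'}$.

For fixed embeddings, instead exchange the tokens $1$ and $2$ at random in each context $i\le K$. Given $\Omega$, the $K$ differences $W_{i1}-W_{i2}$ are linear in $N$ variables, so they take at most $(16eC_0)^N\le e^{K/16}$ sign patterns. As before, with probability $1-o(1)$ every head errs on at least $K/4$ contexts. Each error costs $\gtrsim K^{-\alpha}$, so the regret is $\gtrsim N^{1-\alpha}$.

\paragraph{Step 2: The Bias of Fixed Embeddings for $\alpha\le1$.}
The contexts $i>d^{1-\varepsilon}$ have total mass bounded away from zero, and they satisfy $1/(N\Lambda^3p_i)\ge d^\varepsilon$. Their terms with $k=1$ give $B^{\fix}(N\Lambda^3,\infty)\gtrsim\log d$. Apply Theorem~\ref{thm:general}.

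\paragraph{Step 3: A Capacity Bound for Real Weights.}
Sign patterns allow order $\log d$ nats per weight, which is too weak for the remaining case. The next lemma removes this factor. The first sum in it rewards raising the top $K$ tokens, and the second charges for lowering the tokens that follow.

\begin{lemma}\label{lem:shift}
Let $L=\lceil\log d\rceil$, and let $K\ge1$ and $J\le d$ satisfy $K(L+1)\le J/2$. Put $w_k=(K/k)^{\alpha'}$ and $h=\log(3J)$. For a space $F$ of functions on $[J]$ of dimension at most $N+1$, let
\[
T_F=\Big\{f\in F:\ \sum_{j\le J}e^{f(j)}\le3J,\ \ \|f\|_\infty\le d^{\alpha'+2}\Big\}.
\]
For a uniform permutation $x=(x_1,\dots,x_J)$ of $[J]$, let
\[
\Phi_F(x)=\max_{f\in T_F}\Big[\frac12\sum_{k\le K}f_+(x_k)-\sum_{K<k\le K(L+1)}\min\{w_kf_-(x_k),h\}\Big].
\]
There is a constant $C_*$, depending only on $\alpha'$, such that for all $t>0$,
\[
\Pr\big(\Phi_F\ge C_*(N+K)+t\big)\le\exp\Big(-\frac{t^2}{2K(L+1)h^2}\Big).
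\]
\end{lemma}

\begin{proof}
The set $T_F$ is a convex body in $F$ that contains $0$, and $f\le h$ on it. Let $\mu$ be the uniform probability measure on $T_F$. Define
\[
\pen(f;z_1,\dots,z_R)=\sum_{l\le R}\min\{w_{K+l}f_-(z_l),h\},\qquad
\psi(R)=\E\log\int e^{-\pen(f;x_1,\dots,x_R)}\,d\mu(f).
\]
We have $\psi(0)=0$. On $d^{-\alpha'-3}T_F$ the penalty is at most $1$, so $\psi(KL)\ge-CN\log d$. Hence some $R\in\{0,K,\dots,(L-1)K\}$ satisfies
\begin{equation}\label{eq:step}
\psi(R)-\psi(R+K)\le CN .
\end{equation}
For this $R$, we estimate from both sides the integral
\[
Z=\int\exp\Big(\sum_{k\le K}f_+(x_k)-\pen(f;x_{K+1},\dots,x_{K+R})\Big)\,d\mu(f).
\]

\emph{Upper bound.} Condition on $x_{K+1},\dots,x_{K+R}$, and reveal $x_1,\dots,x_K$ in turn. Each is uniform on at least $J/2$ points, so $e^{f_+(x_k)}\le1+e^{f(x_k)}$ has conditional mean at most $7$. Jensen's inequality and exchangeability give
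\[
\E\log Z\le K\log7+\psi(R).
\]

\emph{Lower bound.} Let $f^*$ attain $\Phi_F(x)$, and let $\eta=2^{-\alpha'}\le1/2$. Restrict the integral to the functions $\tilde f=(1-\eta)f^*+\eta f$ with $f\in T_F$. They lie in $T_F$, and the Jacobian is at least $\eta^{N+1}$. For every $w>0$ we have, pointwise,
\[
\tilde f_+\ge\tfrac12f^*_+-\min\{\eta f_-,h\},\qquad
\min\{w\tilde f_-,h\}\le\min\{wf^*_-,h\}+\min\{\eta wf_-,h\}.
\]
The first inequality uses $f^*\le h$. Next, $\eta\le w_{K+k}$ for $k\le K$, and $\eta w_k\le w_{K+k}$ for $k>K$. So the terms involving $f$ total at most $\pen(f;x_1,\dots,x_{K+R})$, which is the penalty with every rank shifted by $K$. The terms involving $f^*$ total at least $\Phi_F(x)$. Therefore
\[
\E\log Z\ge(N+1)\log\eta+\E\Phi_F+\psi(R+K).
\]
The two bounds and \eqref{eq:step} give $\E\Phi_F\le C_*(N+K)$.

\emph{Concentration.} The function $\Phi_F$ depends on $K(L+1)$ coordinates, and changing one of them changes it by at most $h$. Reveal these coordinates in order. Two choices for the next coordinate have completions that can be coupled by a transposition. So each increment of the Doob martingale lies in an interval of length $2h$, and the Azuma--Hoeffding inequality applies.
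\end{proof}

\paragraph{Step 4: The Bias of Learned Embeddings for $\alpha\le1$.}
With a large constant $C_1$ to be chosen, put
\[
J=\lceil Nd^{2\varepsilon}\rceil\asymp d^{1-2\varepsilon},\qquad K=\Big\lceil\frac{C_1N}{\log d}\Big\rceil,\qquad b=q_Kd^{-\varepsilon},\qquad\lambda=\frac{\varepsilon}{2(\alpha'+1)}.
\]
Let the $\sigma_i$ be independent uniform permutations of $[J]$ that fix the other tokens. Say that a model \emph{fits} context $i$ if
\[
\KL(\pi_i\|Q_i)\le\tfrac\varepsilon4Kq_K\log d .
\]
The right side has order $B^{\lrn}_N$. We show that with probability $1-o(1)$, no model fits $I_0:=\lceil d^{1-\varepsilon}\rceil$ contexts. This suffices, because $\sum_{i>I_0}p_i\gtrsim1$.

Suppose that a model fits context $i$. Put $f(j)=\lambda\log(Q_{ij}/b)$ for $j\le J$, and $D_k=D(q_k\|Q_{(ik)})$. Since $D_k\ge q_k(\log(q_k/Q_{(ik)})-1)$,
\begin{equation}\label{eq:flower}
f(\sigma_i(k))\ge\lambda\big(\log(q_k/b)-1-D_k/q_k\big).
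\end{equation}
For large $d$, the function $f$ has three properties.

First, $\|f\|_\infty\le d^{\alpha'+1}$. This follows from $Q_{ij}\le1$, from \eqref{eq:flower}, and from $D_k\le1$.

Second, $\sum_{j\le J}e^{f(j)}\le2J$. Indeed, \eqref{eq:hell} gives $Q_{(ik)}\le2q_k+2D_k$, so $\sum_{k>K}Q_{(ik)}\lesssim Kq_K\log d$. Thus $O(Kd^\varepsilon\log d)$ tokens have $Q_{ij}>b$. Each of them has $e^{f(j)}\le b^{-\lambda}\le d^{\varepsilon/2}$, for a total of $o(J)$. The others have $e^{f(j)}\le1$.

Third, $f$ has a large value in the objective of Lemma~\ref{lem:shift}. For $k\le K$, \eqref{eq:flower} gives $f(\sigma_i(k))\ge\lambda(\varepsilon\log d-1-D_k/q_K)$. For $K<k\le K(L+1)$, we have $q_k\ge eb$ and $w_k=q_k/q_K$, so $w_kf_-(\sigma_i(k))\le\lambda D_k/q_K$. The objective is therefore at least
\[
\lambda\Big[\frac K2(\varepsilon\log d-1)-\frac{\KL(\pi_i\|Q_i)}{q_K}\Big]\ge\frac{\lambda\varepsilon}5K\log d .
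\]

We now discretize the head. The functions $f$ of all contexts lie in the span of the constant function and the rows of $\Theta$ restricted to $[J]$. Choose a $J\times(N+1)$ matrix $U$ with orthonormal columns whose range contains this span. Round its entries to multiples of $d^{-\alpha'-4}$ to get $U'$, and let $F$ be the range of $U'$. Then $F$ belongs to a deterministic list of at most $\exp(CNJ\log d)$ spaces.

If $f=Uz$ comes from a fitted context, then $\|z\|_1\le d\|f\|_\infty$, so $f'=U'z$ satisfies $\|f'-f\|_\infty\le d^{-2}$. Hence $f'\in T_F$, and
\[
\Phi_F(\sigma_i)\ge\frac{\lambda\varepsilon}6K\log d\ge C_*(N+K)+N ,
\]
provided that $C_1\ge6(2C_*+1)/(\lambda\varepsilon)$ and $d$ is large enough that $K\le N$.

For fixed $F$, these events are independent across contexts. Since $K(L+1)=O(N)$, Lemma~\ref{lem:shift} bounds the probability of each by $\exp(-cN/\log^2d)$. The probability that some model fits $I_0$ contexts is therefore at most
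\[
\exp\big(CNJ\log d+I_0\log m-cI_0N/\log^2d\big).
\]
This tends to zero, because $J\log^3d=o(I_0)$ and $\log^3d=o(N)$.

\paragraph{Step 5: The Variance.}
Let $n<\infty$ and $\nu_i=(np_i)^{1/\alpha'}$. Recall that $V_n=\log d\sum_ip_i\varphi_i$, and note that $p_i\varphi_i=\nu_i/n$ when $\nu_i\ge1$. The sequence $\nu_i$ is nonincreasing. Since $\alpha\le\alpha'$, the sequence $i\nu_i$ is nondecreasing.

If $\nu_m\ge d^{1-\varepsilon}$, then $V_n\lesssim mp_m\nu_m^{1-\alpha'}\log^2d$. Here $mp_m\lesssim N^{-(\alpha-1)_+}$ and $1-\varepsilon>\beta$. So $V_n=o(B^{\lrn}_N)$, and the previous steps suffice.

Assume that $\nu_m<d^{1-\varepsilon}$, and let $i_0$ be the number of contexts with $\nu_i>d^{1-\varepsilon/2}$. The contexts $i>i_0$ carry a constant fraction of $V_n$. Indeed, if $i_0\ge1$, then $m>i_0d^{\varepsilon/2}$, we have $\nu_i\ge1$ for $i\le i_0d^{\varepsilon/2}$, and
\[
\sum_{i\le i_0}\nu_i\lesssim i_0\nu_{i_0}\log d\lesssim\sum_{i_0<i\le i_0d^{\varepsilon/2}}\nu_i .
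\]
So it is enough to show, for uniform $\sigma$ and $i>i_0$, that $\E\KL(\pi_i\|Q_i)\gtrsim\varphi_i\log d$.

Let $K=\lceil\nu_i\rceil\le2d^{1-\varepsilon/2}$, so that $\varphi_i\asymp K^{1-\alpha'}$. Generate the sample from draws $(i,k)$ as before, and let $H$ be the set of ranks never drawn in context $i$. Condition on the draws, on their labels, and on the learner's randomness. This determines $Q$, the set $\sigma_i(H)$, and $z=\sum_{j\in\sigma_i(H)}Q_{ij}$. For $k\in H$, the token $\sigma_i(k)$ is uniform on $\sigma_i(H)$. By convexity, the conditional mean of $\KL(\pi_i\|Q_i)$ is at least
\begin{equation}\label{eq:unseen}
\sum_{k\in H}D\big(q_k\,\big\|\,z/|H|\big).
\end{equation}

Each $k\in(K,2K]$ has $nP_{ik}\le1$ and $P_{ik}\le1/2$, so it lies in $H$ with probability at least $e^{-2}$. Also $\E(d-|H|)\le\sum_k\min\{1,nP_{ik}\}\lesssim K=o(d)$. Thus, with probability bounded away from zero, $|H\cap(K,2K]|\gtrsim K$ and $|H|\ge d/2$. On this event there are two cases.

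If $z\le K^{1-\alpha'}d^{\varepsilon/4}$, then $z/|H|\lesssim q_kd^{-\varepsilon/4}$ for $k\in(K,2K]$. These ranks contribute $\gtrsim K^{1-\alpha'}\log d$ to \eqref{eq:unseen}.

If $z>K^{1-\alpha'}d^{\varepsilon/4}$, consider the ranks in $H$ that exceed $d/4$. There are at least $d/4$ of them, and each has $q_k\lesssim d^{-\alpha'}=o(z/|H|)$. Each therefore contributes at least $z/(2d)$, for a total of at least $z/8\gtrsim K^{1-\alpha'}\log d$.

This proves $r^\bullet_{n,d}(N)\gtrsim V_n$ and completes the proof of Theorem~\ref{thm:zipf}. \qed

\end{document}
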